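# Online Clustering of Bandits with Structured Misspecification: The Price Is Governed by Euclidean Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits pools data from users who share a linear reward model. If each user may deviate from that model by $\epsilon_*$, regret of order $\epsilon_*\sqrt d\,T$ is unavoidable in the worst case. We ask which kinds of deviation cause this amplification. We let deviations be bounded in an arbitrary known norm and vary adversarially across users and rounds. For every norm, we show that the best possible exponent of $d$ in front of $\epsilon_*T$ lies between $\kappa/20$ and $\kappa$, where $d^{\kappa}$ is the growth rate of the Euclidean distortion of $d$-dimensional subspaces. For Hilbert norms, including those of all bounded kernels, the amplification is an absolute constant. For $\ell_p$ with any $p\neq2$, every learner with polynomial sample complexity pays a fixed power of $d$. The upper bound needs no cluster gap, item regularity or knowledge of $\epsilon_*$. The lower bound comes from a family of hashed features in which two hash functions repeatedly borrow each other's seeds.

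## 1 Introduction

Contextual linear bandits model a user's expected reward as a linear function of $d$ item features. Clustering of bandits (CB) [7, 13] speeds up learning by assuming that $u$ users share only $m$ preference vectors.

Wang, Xie, Liu, Li and Lui [23] introduced clustering of bandits with misspecified user models (CBMUM), where each user departs from her cluster's model by at most $\epsilon_*$. Their regret bound contains the term $\epsilon_*T\sqrt{md\log T}$, against a lower bound of $\epsilon_*T\sqrt d$. Among their open directions are an unknown $\epsilon_*$ and misspecification of the clustering itself.

The factor $\sqrt d$ is the main obstacle in this theory. An agent who knew the linear models would lose only $2\epsilon_*T$, whereas the guarantee for a learner is vacuous once $\epsilon_*\ge d^{-1/2}$. However, the worst case treats all deviations alike, whether they come from personal tastes, smooth nonlinearities or omitted features. Each of these is naturally small in a different norm. We determine which norms force polynomial amplification, and we find its exponent up to an absolute constant.

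### 1.1 Our Contributions

**A Model for Structured Deviations.** Each arm has a known descriptor in a Banach space $X$, and the deviation is an unknown, time-varying functional on $X$. The choice $X=\ell_1$ gives the deviations of CBMUM.

**A Characterization for Every Norm.** The optimal amplification exponent $\alpha(X)$ and the distortion exponent $\kappa(X)$ satisfy $\kappa(X)/20\le\alpha(X)\le\kappa(X)$ (Theorem 5.2).

**Algorithms.** For every Hilbert space we obtain regret $\tilde O(d\sqrt{mT}+\sqrt{duT})+10\epsilon_*T$, with no dependence on its dimension or on any information gain (Theorem 5.3). For one cluster and known $\epsilon_*$, a second algorithm has constant amplification and runs in polynomial time (Appendix E).

**Lower Bounds.** For $\ell_p$, amplification $d^{|1/2-1/p|/10}$ persists for about $d^{\log_2 d}$ rounds, even with one user and no noise (Theorem 5.4). Among algorithms that keep our statistical term, the exact exponent is $|1/2-1/p|$ (Theorem 5.5).

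## 2 Related Work

Our work draws on misspecified bandits and on the geometry of Banach spaces.

The $\sqrt d$ barrier was established in [4, 11] by hiding one good arm among many nearly orthogonal ones. We use the same reduction, but must also make the residual small in a prescribed norm. The work [6] attains amplification $\sqrt d$ with adversarial contexts, unknown $\epsilon_*$ and a general regression oracle. We therefore claim no novelty for the case $X=\ell_1$ of our upper bound.

Known ways around the barrier use sparsity [3], errors proportional to the suboptimality gap [14], or spectral and spatial localization of the fitted kernel [16]. Our features are arbitrary, and only the norm of the deviation is restricted. Agents with nearby linear parameters are studied in [2]. In that special case each round's reward is exactly linear, so the linear version [15] of EXP4 [1] already avoids amplification. Our first algorithm extends EXP4 to nonlinear deviations.

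Our bias bound uses a determinant method of Grothendieck, as developed in the theory of weak Hilbert spaces [19]. Our lower bound concerns low-rank approximations of the identity, which are dual to the uniform approximation property. The $L_p$ examples of Mascioni and of Johnson and Pisier [9] have polynomial size, so they cannot exclude all polynomial learners. Our construction borrows tree hashing from [24], hybrid arguments from [18], and the idea of recycling randomness from [20]. Its use of random signs resembles [5], and its chaining of small finite-field estimates resembles [10].

## 3 Problem Setup

There are $u$ users, partitioned into at most $m$ unknown clusters. User $i$ belongs to cluster $j(i)$, which has an unknown preference vector $\theta^{j(i)}\in\mathbb R^d$. A real Banach space $X$ is known.

In round $t\in[T]$, with $T\ge2$, the environment chooses a user $i_t$, a finite arm set $\mathcal A_t$ and a functional $w_t\in X^*$. These choices may depend on the past. The agent sees $i_t$ and, for each arm $a$, a feature $x_a\in\mathbb R^d$ and a descriptor $\psi_a\in X$. It selects $a_t$ and receives a reward $r_t$ with conditional mean $f_t(a_t)$, where

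$$f_t(a)=\mu_t(a)+w_t(\psi_a),\qquad \mu_t(a)=x_a^\top\theta^{j(i_t)}.$$

**Assumption 3.1 (Normalization).** We have $\|x_a\|_2\le1$, $\|\theta^j\|_2\le1$ and $\|\psi_a\|_X\le1$. For every arm, the conditional second moment of the reward is at most $1$.

**Assumption 3.2 (Bounded deviation).** For all $t$, $\epsilon_t:=\|w_t\|_{X^*}\le\epsilon_*$.

**Remark 1.** In every case $|f_t-\mu_t|\le\epsilon_*$. The space $X$ describes what else is known.

- *Arbitrary deviations* [11, 23]: $X=\ell_1$ and $\psi_a=e_a$.
- *Approximate clusters*: $X=\ell_2$, $\psi_a=x_a$, and $w_t$ is the user's offset from her cluster's vector.
- *Kernel deviations*: $X$ is the reproducing kernel Hilbert space of any kernel bounded by $1$.
- *Omitted features*: $X=\ell_p$, and $\psi_a$ lists the features left out of the model.

The goal is to minimize the regret

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f_t(a)-f_t(a_t)\Big).$$

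## 4 Algorithm

We first define the quantity that sets the algorithm's threshold.

**Definition 4.1 (Euclidean distortion).** Let $\kappa_n(X)$ be the least number such that every subspace of dimension at most $n$ has a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\kappa_n(X)\|v\|$. Put

$$\kappa(X)=\limsup_{n\to\infty}\frac{\ln\kappa_n(X)}{\ln n},\qquad
\Lambda=\begin{cases}1&\text{if $X$ is a Hilbert space},\\ e\sum_{n=1}^d\kappa_n(X)/n&\text{otherwise.}\end{cases}$$

Fix a $1/T$-net of the unit ball of $\mathbb R^d$ with at most $(3T)^d$ points. A *policy* consists of $m$ net points and an assignment of users to them. It recommends the arm $\pi_t$ that is best for the point assigned to $i_t$, with ties broken by a fixed rule. There are at most $e^{\mathcal C}$ policies, where $\mathcal C=md\ln(3T)+u\ln m$.

**Algorithm 1: Layered Exponential Weights**

Set $L=\log_2T$ and $\eta=\sqrt{\mathcal C/(dLT)}$, and give each policy weight $1$. In each round $t$:

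1. Let $\rho(a)$ be the normalized weight of the policies recommending $a$. Play $a_t\sim\rho$ and observe $r_t$.
2. Set $B=\{a:\rho(a)>0\}$.
3. While $\rho(B)>4\eta d$:
   - Put $M=\sum_{b\in B}\rho(b)x_bx_b^\top$. For $a\in B$, compute
   $$v_a=x_a^\top M^\dagger x_a,\qquad \bar\psi_a=\sum_{b\in B}\rho(b)\,(x_a^\top M^\dagger x_b)\,\psi_b .$$
   - *Accept* each $a\in B$ with $v_a\le4d/\rho(B)$ and $\|\bar\psi_a\|\le4\Lambda$. For these arms set
   $$Y_a=x_a^\top M^\dagger x_{a_t}\,r_t\,\mathbb I\{a_t\in B\},\qquad g_t(a)=\min\{Y_a,\tfrac1{2\eta}\}+\tfrac\eta2v_a .$$
   - Remove the accepted arms from $B$.
4. Set $g_t(a)=1$ for the arms left in $B$.
5. Multiply the weight of each policy by $\exp(\eta g_t(\pi_t))$.

**Bias Detection.** The least-squares estimate $Y_a$ has bias $w_t(\bar\psi_a)$. The agent does not know $w_t$, but it can compute $\bar\psi_a$. It can therefore identify the arms on which no admissible deviation causes a large bias.

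**Layered Estimation.** These safe arms carry at least half of the mass of $B$. The others are estimated again from their own regression, so only logarithmically many layers are needed.

## 5 Theoretical Analysis

**Definition 5.1 (Amplification exponent).** Let $\alpha(X)$ be the infimum of all $\alpha\ge0$ for which there are constants $C,c>0$ and an algorithm satisfying

$$R(T)\le C(dmu)^C\,T^{1-c}+C\,d^{\alpha}\epsilon_*T$$

on every instance with descriptors in $X$. The algorithm may know $d,m,u,T,\epsilon_*$ and use unlimited computation.

**Theorem 5.2 (Main result).** For every real Banach space $X$,

$$\frac{\kappa(X)}{20}\le\alpha(X)\le\kappa(X).$$

In particular, $\alpha(X)=0$ if and only if $\kappa_n(X)=n^{o(1)}$.

The two inequalities follow from the next two theorems. Write $\sigma_p=|1/2-1/p|$.

**Theorem 5.3 (Regret upper bound).** Algorithm 1 satisfies

$$R(T)\le13\sqrt{dT\big(md\ln(3T)+u\ln m\big)\log_2T}+2+10\Lambda\,\mathbb E\sum_{t=1}^T\epsilon_t .$$

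**Theorem 5.4 (Regret lower bound).** Let $p\in[1,\infty]\setminus\{2\}$ and $d\ge d_0(p)$. There is a fixed set of $N\ge d^{\log_2d}$ arms, with descriptors in $\ell_p$, on which every function $a\mapsto\mathbb I\{a=b\}$ is a valid reward function with $\epsilon_*=d^{-\sigma_p/10}$. Consequently, for every algorithm and every $T\le N/2$, some noiseless single-user instance with this $\epsilon_*$ has $R(T)\ge T/2$.

**Discussion and Comparison.** John's theorem gives $\kappa_n(X)\le\sqrt n$ for every $X$. Lewis [12] proved $\kappa_n(L_p)\le n^{\sigma_p}$. Thus the coefficient of $\epsilon_*T$ is as follows.

| Space $X$ | Bound from $\sup_a\lvert f_t-\mu_t\rvert$ alone [6, 11] | Algorithm 1 | Lower bound on $\alpha(X)$ |
|---|---|---|---|
| Hilbert | $O(\sqrt d)$ | $10$ | $0$ |
| $\ell_p$, $1<p<\infty$, $p\ne2$ | $O(\sqrt d)$ | $O_p(d^{\sigma_p})$ | $\sigma_p/10$ |
| $\ell_1$, $\ell_\infty$ | $O(\sqrt d)$ | $O(\sqrt d)$ | $1/2$ [4, 11] |

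The exponent in Theorem 5.4 does not deteriorate as the learner's polynomial budget grows. Theorem 5.3 charges the actual sum of the deviations, and it covers approximate clusters with constant amplification. Its term $\tilde O(\sqrt{duT})$ takes the place of the gap-dependent clustering time in [23].

With many clusters we can determine the exponent exactly.

**Theorem 5.5 (Sharp exponent at the rate of Algorithm 1).** Let $X=\ell_p$ with $p\ne2$. Suppose an algorithm satisfies

$$R(T)\le d^{o(1)}\,\mathrm{polylog}(muT)\sqrt{dT(md+u)}+O(d^\alpha\epsilon_*T)$$

on all instances. Then $\alpha\ge\sigma_p$. Algorithm 1 attains $\alpha=\sigma_p$.

We now state the key lemmas and outline the argument. Full proofs are in Appendices A–D.

**1. Bounding the bias on average.** Least squares can amplify a deviation badly at one arm. Under the design distribution, however, its average effect is controlled by $X$.

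**Lemma 5.6 (Average bias).** Let $\rho$ be a probability distribution on a finite arm set $B$, and define $\bar\psi_a$ as in Algorithm 1. Then $\sum_{a}\rho(a)\|\bar\psi_a\|\le\Lambda$.

Layering turns this average bound into a bound for every accepted arm, which gives Theorem 5.3.

**2. Hiding an arm with a small residual.** For a finite matrix $E$, define

$$\gamma_p(E)=\inf\Big\{\max_a\|\psi_a\|_p\,\max_b\|w_b\|_{p'}:\ E(a,b)=\langle\psi_a,w_b\rangle\Big\},$$

where the vectors are finite-dimensional and $1/p+1/p'=1$. We need a Gram matrix $K$ of rank at most $d$ and superpolynomial size with $\gamma_p(K-I)$ small.

A *sketch* $H$ is a map on a finite set $\Omega$ that depends on a uniformly random seed. Its collision matrix $K_H(a,b)=\Pr[H(a)=H(b)]$ is the Gram matrix of unit vectors indexed by (seed, output) pairs. We start with the identity sketch and shorten its output one symbol at a time.

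**Lemma 5.7 (Hashing with a borrowed seed).** Let $2<p\le\infty$. Suppose $H$ has seed $(s,z)$, with $z\in\mathbb F_q^k$ uniform and independent of $s$, and

$$H(a)=\big(y_0(s,a),\dots,y_k(s,a),\ g(s,z,a)\big),\qquad y_i\in\mathbb F_q .$$

Let $H'=(y_1+z_1y_0,\dots,y_k+z_ky_0,\ g)$. Then

$$\gamma_p(K_{H'}-K_H)\le q^{1/p-k\sigma_p}.$$

The essential point is that $g$ may depend on $z$ arbitrarily. Two independent copies of a sketch can therefore compress their outputs using each other's seeds. Taking two copies doubles the seed length and squares the error, while the compression needs no new seed. Repeating this keeps the error polynomially small in the number of seeds and makes the compression ratio unbounded.

**3. Passing to a general space.** If $\kappa(X)>0$, then $X$ contains good copies of $\ell_p^n$ for all $n$, for some $p$ with $\sigma_p\ge\kappa(X)/2$. The hard instance transfers to $X$.

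## 6 Conclusion

Up to a factor of $20$ in the exponent, the price of misspecification is the Euclidean distortion of the space describing the deviations. Hilbert-norm deviations cost only a constant factor, even when they differ across users and rounds.

Three limitations remain. First, the exact value of $\alpha(\ell_p)$ is open for $1<p<\infty$, $p\ne2$. Second, Algorithm 1 takes exponential time, and our efficient algorithm does not learn the clusters. Third, Theorem 5.4 is asymptotic: it uses very many arms, and $d_0(p)$ is very large.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] A. Do, T. Nguyen-Tang, R. Arora. Multi-agent learning with heterogeneous linear contextual bandits. *NeurIPS*, 2023.

[3] J. Dong, L. Yang. Does sparsity help in learning misspecified linear bandits? *ICML*, 2023.

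[4] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[5] C. Fefferman. The multiplier problem for the ball. *Ann. of Math.*, 1971.

[6] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

[7] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.

[8] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[9] W. B. Johnson, G. Pisier. The proportional UAP characterizes weak Hilbert spaces. *J. London Math. Soc.*, 1991.

[10] V. Lafforgue, M. de la Salle. Noncommutative $L^p$-spaces without the completely bounded approximation property. *Duke Math. J.*, 2011.

[11] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

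[12] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[13] S. Li, W. Chen, S. Li, K.-S. Leung. Improved algorithm on online clustering of bandits. *IJCAI*, 2019.

[14] C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.

[15] H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.

[16] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[17] B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.

[18] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 2004.

[19] G. Pisier. Weak Hilbert spaces. *Proc. London Math. Soc.*, 1988.

[20] R. Raz, O. Reingold. On recycling the randomness of states in space bounded computation. *STOC*, 1999.

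[21] P. M. Robinson. Root-$N$-consistent semiparametric regression. *Econometrica*, 1988.

[22] N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Ark. Mat.*, 1979.

[23] Z. Wang, J. Xie, X. Liu, S. Li, J. C. S. Lui. Online clustering of bandits with misspecified user models. *NeurIPS*, 2023.

[24] M. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 1981.

# Appendix

## A Proof of Theorem 5.3

### A.1 Proof of Lemma 5.6

We may assume that $\rho$ has full support. The matrix

$$P_{ab}=\sqrt{\rho(a)\rho(b)}\;x_a^\top M^\dagger x_b$$

is an orthogonal projection of rank at most $d$. If $X$ is a Hilbert space, then $\psi\mapsto\bar\psi$ is an orthogonal projection on $L_2(\rho;X)$. Hence $\sum_a\rho(a)\|\bar\psi_a\|^2\le1$, and the claim follows.

For general $X$, choose functionals $\varphi_a$ of norm at most $1$ with $\varphi_a(\bar\psi_a)=\|\bar\psi_a\|$. Let $U_{ab}=\sqrt{\rho(a)\rho(b)}\,\varphi_a(\psi_b)$, with singular values $s_1\ge s_2\ge\cdots$. Von Neumann's trace inequality gives

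$$\sum_a\rho(a)\|\bar\psi_a\|=\sum_{a,b}P_{ab}U_{ab}\le\sum_{n\le d}s_n .$$

Take arm sets $S,S'$ of size $n$. Give the span of $\{\psi_b:b\in S'\}$ the Euclidean norm of Definition 4.1. The vectors $\psi_b$ then have length at most $\kappa_n$, and the restricted functionals have length at most $1$. By Hadamard's inequality,

$$\big|\det(\varphi_a(\psi_b))_{a\in S,b\in S'}\big|\le\kappa_n^n .$$

The Cauchy–Binet formula now yields

$$s_n^{2n}\le s_1^2\cdots s_n^2\le\sum_{S,S'}\det(U_{S,S'})^2\le\kappa_n^{2n}\Big(\sum_{|S|=n}\prod_{a\in S}\rho(a)\Big)^2\le\frac{\kappa_n^{2n}}{(n!)^2}.$$

Since $n!\ge(n/e)^n$, we have $s_n\le e\kappa_n/n$. Summing over $n\le d$ proves the lemma. ∎

### A.2 Bounding the regret

If $\eta>1$, the claimed bound exceeds the trivial bound $2T$. Assume $\eta\le1$. Let $\mathbb E_t$ condition on the past and on the environment's choices in round $t$.

**Number of layers.** In each pass, $\sum_{a\in B}\rho(a)v_a\le d$. Lemma 5.6, applied to $\rho$ conditioned on $B$, gives $\sum_{a\in B}\rho(a)\|\bar\psi_a\|\le\Lambda\rho(B)$. By Markov's inequality, each acceptance test rejects mass at most $\rho(B)/4$. So $\rho(B)$ at least halves in each pass.

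Since $\eta d\ge1/T$, there are at most $L$ passes. With $v_a$ taken from the pass that accepts $a$,

$$\sum_{a\text{ accepted}}\rho(a)v_a\le dL .$$

**Moments.** Let $a$ be accepted. Then $\eta v_a\le1$ and $x_a$ lies in the range of $M$. Therefore

$$\mathbb E_tY_a=\mu_t(a)+w_t(\bar\psi_a),\qquad \mathbb E_tY_a^2\le v_a .$$

The inequality $(y-c)_+\le y^2/(4c)$ shows that truncation lowers the mean by at most $\eta v_a/2$. Hence

$$-4\Lambda\epsilon_t\le\mathbb E_tg_t(a)-\mu_t(a)\le4\Lambda\epsilon_t+\tfrac\eta2v_a,\qquad \mathbb E_tg_t(a)^2\le2v_a+1 .$$

The remaining arms have total mass at most $4\eta d$ and satisfy $0\le g_t(a)-\mu_t(a)\le2$. Thus every policy has $\mathbb E_tg_t(\pi_t)\ge\mu_t(\pi_t)-4\Lambda\epsilon_t$. Moreover,

$$\mathbb E_t\sum_a\rho(a)g_t(a)\le\mathbb E_t\mu_t(a_t)+4\Lambda\epsilon_t+\tfrac12\eta dL+8\eta d,\qquad
\mathbb E_t\sum_a\rho(a)g_t(a)^2\le2dL+1 .$$

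**Exponential weights.** We always have $\eta g_t(a)\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Write $\rho_t$ for the distribution in round $t$. Comparing one policy's weight with the total weight gives

$$\sum_tg_t(\pi_t)-\sum_{t,a}\rho_t(a)g_t(a)\le\frac{\mathcal C}\eta+\eta\sum_{t,a}\rho_t(a)g_t(a)^2 .$$

Taking expectations,

$$\mathbb E\sum_t\big(\mu_t(\pi_t)-\mu_t(a_t)\big)\le\frac{\mathcal C}\eta+12\eta dLT+8\Lambda\,\mathbb E\sum_t\epsilon_t .$$

Choose the policy with the true assignment and the net points nearest to the $\theta^j$. It satisfies $\mu_t(\pi_t)\ge\max_a\mu_t(a)-2/T$. Replacing $\mu_t$ by $f_t$ costs at most $2\epsilon_t\le2\Lambda\epsilon_t$ per round. Substituting $\eta$ completes the proof. ∎

## B Proof of Theorem 5.4

We use three elementary properties of $\gamma_p$.

- It is a norm. For the triangle inequality, rescale representations of costs $c_i$ so that their factors have norms at most $c_i^{1/p}$ and $c_i^{1/p'}$, and concatenate them.
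- For the entrywise product, $\gamma_p(E\circ F)\le\gamma_p(E)\gamma_p(F)$, by taking tensor products.
- For symmetric $E$, $\gamma_p(E)=\gamma_{p'}(E)$, by exchanging the factors.

Representations in $L_p$ of a finite weighted set are also allowed, since the weights can be absorbed into the factors. All matrices below are symmetric and $\sigma_p=\sigma_{p'}$. We may therefore assume $p>2$ when bounding $\gamma_p$. Write $\sigma=\sigma_p$.

### B.1 Proof of the key Lemma 5.7

By convexity we may fix $s$, and we omit it from the notation. Write $y(a)=(y_0(a),\dots,y_k(a))$ and $h_z(y)=(y_i+z_iy_0)_{i=1}^k$. For $y,c\in\mathbb F_q^{k+1}$, put

$$Z(y,c)=\{z:\ y\ne c,\ h_z(y)=h_z(c)\}.$$

If $y_0=c_0$, this set is empty. Otherwise the equations determine $z$. So $|Z(y,c)|\le1$. Every collision of $H$ is a collision of $H'$, and therefore

$$(K_{H'}-K_H)(a,b)=q^{-k}\sum_{z\in Z(y(a),y(b))}\mathbb I\{g(z,a)=g(z,b)\}.\tag{1}$$

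Take independent uniform signs $\xi_{z,v}$, one for each $z$ and each value $v$ of $g$. Define

$$\psi_a(c,\xi)=q^{-k/2}\sum_{z\in Z(y(a),c)}\xi_{z,g(z,a)},\qquad
w_b(c,\xi)=\mathbb I\{c=y(b)\}\;q^{-k/2}\sum_{z\in\mathbb F_q^k}\xi_{z,g(z,b)} .$$

Use counting measure in $c$ and probability measure in $\xi$. By orthogonality of the signs, $\langle\psi_a,w_b\rangle$ equals (1).

Since $|\psi_a|\le q^{-k/2}$ pointwise, $\|\psi_a\|_p\le q^{(k+1)/p-k/2}=q^{1/p-k\sigma}$. The function $w_b$ is supported on one value of $c$, where its second moment is $1$. As $p'\le2$, we get $\|w_b\|_{p'}\le1$. ∎

### B.2 Doubling a sketch

Fix $k=\lceil10/\sigma\rceil$ and $B=k2^{3k}$. An *$(\ell,n)$-sketch* has its seed in $\mathbb F_{2^\ell}^{3k}$ and its output in $\mathbb F_{2^\ell}^n$. Its *error* is $\gamma_p(K_H-I)$.

**Lemma B.1.** Suppose $\Omega$ has an $(\ell,n)$-sketch with error $\delta$. Then it has a $(2\ell,n')$-sketch with error $\delta'$, where

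$$n'\le\frac n5+B,\qquad \delta'\le\delta^2+2n\,2^{-0.95k\sigma\ell}.$$

Moreover $n'\le n$, with strict inequality if $n>k$.

*Proof.* Take independent seeds $s,s'$ and form $(H_s,H_{s'})$. Its collision matrix is $K_H\circ K_H$. Since $K_H$ has unit diagonal,

$$K_H\circ K_H-I=(K_H-I)\circ(K_H-I),$$

so its error is at most $\delta^2$.

We compress the first half of the output using $s'$. Give each symbol in this half a *tag* $S\subseteq[3k]$, such that the symbol depends on $s'$ only through the coordinates in $S$. Initially all tags are empty. Repeat the following operation for as long as possible.

> Choose $k+1$ symbols $y_0,\dots,y_k$ with a common tag $S$ of size less than $2k$. Choose distinct indices $i_1,\dots,i_k\notin S$. Replace these symbols by $y_j+s'_{i_j}y_0$ for $j\in[k]$, with tags $S\cup\{i_j\}$.

The choices follow a fixed rule that looks only at the tags. Lemma 5.7 applies with $z=(s'_{i_1},\dots,s'_{i_k})$ and with all other symbols of both halves placed in $g$. Since $k\sigma\ge10$, each operation adds at most $2^{\ell(1/p-k\sigma)}\le2^{-0.95k\sigma\ell}$ to the error. Each operation removes one symbol. So there are at most $n$ operations, and at least one if $n>k$.

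To count the survivors, give a symbol with tag $S$ the weight $(1+1/k)^{|S|}$. Each operation preserves the total weight, which is $n$. Since $(1+1/k)^{2k}\ge5$ for $k\ge2$, at most $n/5$ survivors have a tag of size $2k$. Every smaller tag is carried by at most $k$ survivors. Thus the number $n'$ of survivors is at most $n/5+B$.

Now compress the second half by the same rule, using $s$. Its symbols initially do not depend on $s$, and the compressed first half is placed in $g$. The same bounds apply.

The resulting seed has $6k$ symbols and the output has $2n'$ symbols. Identify pairs of symbols with elements of $\mathbb F_{2^{2\ell}}$ by any bijection. This does not change the collision matrix. ∎

### B.3 The hard instance

Let $\lambda=\log_2d$ and set

$$J=\lceil0.9\log_2\lambda\rceil,\qquad J'=J+2B,\qquad \ell_0=\Big\lfloor\frac{\lambda}{4k2^{J'}}\Big\rfloor,\qquad \ell_j=2^j\ell_0 .$$

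For fixed $p$, we have $\ell_0=\Theta(\lambda^{0.1})$ and $J=O(\log\lambda)$. Hence, for large $d$,

$$0.9\lambda\le4k\ell_{J'}\le\lambda,\qquad 8\cdot5^J\le2^{0.05k\sigma\ell_0}.\tag{2}$$

Take $\Omega=\mathbb F_{2^{\ell_0}}^{5^J}$ and $N=|\Omega|$. Since $0.9\log_25>2$, we have $\log_2N\ge5^J\ge\lambda^2$. Thus $N\ge d^{\log_2d}$.

The identity map, ignoring its seed, is an $(\ell_0,5^J)$-sketch with error $0$. Apply Lemma B.1 repeatedly to obtain $(\ell_j,n_j)$-sketches with errors $\delta_j$. We have $n_J\le1+5B/4\le2B$. Each later application lowers $n_j$ until it is at most $k$, so $n_{J'}\le k$.

We claim that $\delta_j\le\frac122^{-0.45k\sigma\ell_j}$. This holds for $j=0$. If it holds for $j$, then (2) gives

$$\delta_{j+1}\le\tfrac142^{-0.9k\sigma\ell_j}+2\cdot5^J\,2^{-0.95k\sigma\ell_j}\le\tfrac122^{-0.9k\sigma\ell_j},$$

which is the claim for $j+1$. By (2), $0.45k\ell_{J'}\ge\lambda/10$. The final sketch $H$ therefore satisfies

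$$\gamma_p(K_H-I)\le\tfrac12d^{-\sigma/10}.$$

The same bound holds for the conjugate exponent, so from now on $p$ may be on either side of $2$.

Let $\mathcal S$ be the seed set of $H$, and define

$$x_a(s,y)=|\mathcal S|^{-1/2}\,\mathbb I\{H_s(a)=y\}.$$

These are unit vectors in dimension at most $2^{4k\ell_{J'}}\le d$, and $x_a^\top x_b=K_H(a,b)$. Factor $(I-K_H)(a,b)=\langle\psi_a,w_b\rangle$ with $\|\psi_a\|_p\le1$ and $\|w_b\|_{p'}\le d^{-\sigma/10}$. Then

$$\mathbb I\{a=b\}=x_a^\top x_b+\langle\psi_a,w_b\rangle .$$

This is a valid reward function with $\theta=x_b$ and $w_t=w_b$.

Draw $b$ uniformly and use noiseless rewards. The features and descriptors do not depend on $b$, and the agent sees only zeros until it plays $b$. It plays $b$ within $T$ rounds with probability at most $T/N\le1/2$. Otherwise its regret is $T$. Hence some $b$ has $R(T)\ge T/2$. ∎

## C Proof of Theorem 5.2

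**Upper bound.** If $\alpha>\kappa(X)$, then $\kappa_n(X)=O(n^\alpha)$ and $\Lambda=O(d^\alpha)$. Theorem 5.3 gives $\alpha(X)\le\alpha$.

**Lower bound.** Assume $\kappa(X)>0$, so that $X$ is infinite-dimensional. Let $p_X\le2$ be the supremum of its Rademacher types and $q_X\ge2$ the infimum of its cotypes. We use two classical results.

- If $X$ has type $p$ and cotype $q$, then $\kappa_n(X)=O(n^{1/p-1/q})$ [22].
- For $p\in\{p_X,q_X\}$ and every $n$, there is a linear map $\iota:\ell_p^n\to X$ with $\frac12\|v\|_p\le\|\iota v\|\le\|v\|_p$ [17].

The first gives $\kappa(X)\le\sigma_{p_X}+\sigma_{q_X}$. If $p_X=1$ or $q_X=\infty$, this already follows from John's theorem. Choose $p\in\{p_X,q_X\}$ with $\sigma_p\ge\kappa(X)/2$.

In the instance of Theorem 5.4, replace $\psi_a$ by $\iota\psi_a$. Extend $w_b\circ\iota^{-1}$ to $X$ by the Hahn–Banach theorem. The rewards are unchanged, and $\epsilon_*=2d^{-\sigma_p/10}$ is valid. At $T=\lfloor N/2\rfloor$ and $m=u=1$, a guarantee as in Definition 5.1 implies

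$$\tfrac12\le Cd^CT^{-c}+2Cd^{\alpha-\sigma_p/10}.$$

The first term on the right tends to zero as $d\to\infty$. Therefore $\alpha\ge\sigma_p/10\ge\kappa(X)/20$. ∎

## D Proof of Theorem 5.5

Lewis's bound gives $\Lambda\le e\,d^{\sigma_p}/\sigma_p$, which proves the claim about Algorithm 1.

For the lower bound we use the standard quadratic-phase vectors. Fix $k\ge1$, let $q$ be a power of $2$, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Put $d=q^{2k}$ and $N=qd$. For each arm $a=(a_1,a_2,a_3)\in\mathbb F_q^k\times\mathbb F_q^k\times\mathbb F_q$, define the real unit vector

$$x_a(y,z)=q^{-k}\chi(a_1\cdot y+a_2\cdot z+a_3\,y\cdot z),\qquad y,z\in\mathbb F_q^k .$$

Let $a\ne b$. If $a_3=b_3$, then $x_a^\top x_b=0$. Otherwise summing over $z$ leaves one value of $y$, and $|x_a^\top x_b|=d^{-1/2}$.

Let $K$ be the Gram matrix. For $p>2$, factoring $K-I$ into its rows and the standard basis gives

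$$\gamma_p(K-I)\le N^{1/p}d^{-1/2}\le\sqrt q\,d^{-\sigma_p}.$$

Exchanging the factors gives the final bound for $p<2$ as well. So every $\mathbb I\{a=b\}$ is a valid reward function with $\epsilon_*=\sqrt q\,d^{-\sigma_p}$.

Take $m=N$ clusters with preference vectors $x_b$, and $u=md$ users. Assign the users to clusters independently and uniformly, and serve each for $N/2$ rounds, so that $T=uN/2$. Other users reveal nothing about a given user's rewarding arm. The argument of Appendix B.3 gives $R(T)\ge T/2$ for some assignment.

On the other hand, $\sqrt{dT(md+u)}=2T/\sqrt q$. For fixed $k$ and $q\to\infty$, the statistical term in the assumed guarantee is therefore $o(T)$. It follows that $d^{\alpha}\sqrt q\,d^{-\sigma_p}$ stays bounded away from zero, so $\alpha\ge\sigma_p-1/(4k)$. Letting $k\to\infty$ completes the proof. ∎

## E A Polynomial-Time Algorithm for Hilbert Deviations

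This algorithm combines log-determinant exploration [6], the online Newton step [8], and the partialling-out of nuisance variables [21]. For known clusters, one can run one copy per cluster.

**Theorem E.1.** Suppose that $X$ is a Hilbert space, $m=1$, and $\epsilon_*$ is known. Given the Gram matrix of the descriptors in each round, Algorithm 2 below runs in polynomial time and satisfies

$$R(T)\le23\,d\sqrt{T\ln(T+2)}+11\,\epsilon_*T .$$

In each round, work in the span of the current descriptors. For a distribution $\rho$ on the arms, define

$$S=\mathbb E_\rho[\psi\psi^\top]+I/d,\qquad G=\mathbb E_\rho[x\psi^\top]S^{-1},\qquad \tilde x_a=x_a-G\psi_a,$$

$$Q=\mathbb E_\rho[\tilde x\tilde x^\top]+GG^\top/d+I/T .$$

Direct multiplication gives

$$\mathbb E_\rho[\tilde x\psi^\top]=G/d,\qquad \mathbb E_\rho[\tilde xx^\top]=Q-I/T=\mathbb E_\rho[xx^\top]-GSG^\top\preceq I.\tag{3}$$

**Algorithm 2: Residualized Newton Exploration**

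Set $W=26d\ln(T+2)+4\epsilon_*^2T/d$, $\tau=\sqrt{5dT/W}$, $\hat\theta_1=0$ and $V_0=I$. In each round $t$:

1. Find $\rho$ such that every arm satisfies
$$\tau(x_a-\mathbb E_\rho x)^\top\hat\theta_t+\|\tilde x_a\|_{Q^{-1}}^2\le2d .\tag{4}$$
2. Play $a_t\sim\rho$. Put $Q_t=Q$, $V_t=V_{t-1}+Q_t$ and $h_t=\tilde x_{a_t}(r_t-x_{a_t}^\top\hat\theta_t)$.
3. Let $\hat\theta_{t+1}$ be the projection of $\hat\theta_t+V_t^{-1}h_t$ onto the unit ball in the norm $\|\cdot\|_{V_t}$.

*Proof of Theorem E.1.*

**Computing the design.** Let $F(\rho)=\tau\,\mathbb E_\rho x^\top\hat\theta_t+\ln\det Q$. With $z_a=(x_a,\psi_a)$, the matrix $Q$ is the Schur complement of $S$ in

$$A=\mathbb E_\rho[zz^\top]+\mathrm{diag}(I/T,I/d).$$

Thus $\ln\det Q=\ln\det A-\ln\det S$. Its partial derivative in $\rho(a)$ is $\|\tilde x_a\|^2_{Q^{-1}}$, and its second partial derivatives are at most $(T+d)^2$ in absolute value.

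We have $\mathbb E_\rho\|\tilde x\|_{Q^{-1}}^2\le d$. So if $a$ violates (4), the derivative of $F$ toward the point mass at $a$ exceeds $d$. A step of size $1/(4(T+d)^2)$ in that direction increases $F$ by at least $1/(8(T+d)^2)$. The range of $F$ has length at most $2\tau+d\ln(T+1)$. Polynomially many steps therefore reach (4).

**Regret in one round.** Let $\theta$ be the common preference vector, $\Delta_t=\theta-\hat\theta_t$ and $D_t=\|\Delta_t\|_{Q_t}$. Let $a$ maximize $\mu_t$, and put $\nu=\|\tilde x_a\|_{Q^{-1}}$. Since $GG^\top\preceq dQ$ and $\|\mathbb E_\rho\tilde x\|_{Q^{-1}}\le\sqrt d$, we have $\|x_a-\mathbb E_\rho x\|_{Q^{-1}}\le\nu+3\sqrt d$. By (4),

$$\mu_t(a)-\mathbb E_t\mu_t(a_t)\le\frac{2d-\nu^2}\tau+(\nu+3\sqrt d)D_t\le\frac{5d}\tau+\tau D_t^2 .\tag{5}$$

**Estimation error.** By (3), $\mathbb E_th_t=(Q_t-I/T)\Delta_t+Gw_t/d$. Hence

$$\Delta_t^\top\mathbb E_th_t\ge D_t^2-\frac4T-\frac{\epsilon_*D_t}{\sqrt d}\ge\frac34D_t^2-\frac4T-\frac{\epsilon_*^2}d .$$

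Also $\mathbb E_th_th_t^\top\preceq4Q_t$. Projection does not increase the distance to $\theta$, so

$$\mathbb E_t\|\Delta_{t+1}\|_{V_t}^2\le\|\Delta_t\|_{V_{t-1}}^2-\frac12D_t^2+\frac8T+\frac{2\epsilon_*^2}d+4\,\mathrm{tr}(V_t^{-1}Q_t).$$

Sum over $t$ and use $\sum_t\mathrm{tr}(V_t^{-1}Q_t)\le\ln\det V_T\le d\ln(T+2)$. This gives

$$\mathbb E\sum_tD_t^2\le18+8d\ln(T+2)+4\epsilon_*^2T/d\le W .$$

Together with (5) and $|f_t-\mu_t|\le\epsilon_*$, we obtain

$$R(T)\le2\sqrt{5dTW}+2\epsilon_*T\le23\,d\sqrt{T\ln(T+2)}+11\,\epsilon_*T .\qquad∎$$
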